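# Faces and Facets of the Posiform Relaxations of the Boolean Quadric Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic pseudo-Boolean functions in $n$ variables that have a posiform of degree at most $k$ form a cone $\mathcal G_k$. Its extremal rays correspond to the facets of $\mathbf Q_k$, the degree $k$ Sherali–Adams relaxation of the Boolean quadric polytope. Boros and Lari asked whether $\mathcal G_k$ is polynomially generated for fixed $k$. We show that it has nearly as many generators as its definition permits. There is an absolute constant $\varepsilon>0$ such that, for $6\le k\le\varepsilon n$, the *logarithm* of the number of extremal rays lies between $n^{-2}(\varepsilon n/k)^{k-3}$ and $(6n/k)^k$. Hence, for fixed $k\ge8$ and large $n$, the relaxation has more facets than the polytope it approximates, and for a suitable $k$ linear in $n$ it has $2^{2^{\Theta(n)}}$ facets.

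The lower bound comes from an exact representation theorem: the faces of $\mathbf Q_k$ simulate succinctly described linear programs. For example, if a Boolean circuit with $s$ nodes computes the entries of a $0,\pm1$ matrix $M$ and the columns of a $0,1$ matrix $B$, then the polytope $\{B\xi\mid M\xi=0,\ \xi\ge0,\ \sum_j\xi_j=1\}$ is a projection of a face of $\mathbf Q_{s+3}$ with $n=O(s^2)$, even when $M$ is exponentially large.

## Notations and Definitions

We write $\mathbb B=\{0,1\}$, $[n]=\{1,\dots,n\}$ and $N=n+\binom n2$. For a binary variable $x$ we put $\bar x=1-x$ and $\chi(x)=1-2x$. Addition modulo 2 is denoted by $\oplus$, and logarithms are to base 2.

A *pseudo-Boolean function* $f:\mathbb B^n\to\mathbb R$ is identified with its multilinear polynomial. A *term* of degree $d\ge0$ is a product of $d$ literals of distinct variables. A *posiform* of degree at most $k$ is a nonnegative combination of terms of degree at most $k$.

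For quadratic $f$, let $L_f(x,y)$ be the affine function on $\mathbb R^N$ obtained by writing $y_{ij}$ for $x_ix_j$. The *Boolean quadric polytope* $\mathbf{BQ}$ is the convex hull of the points $(x,(x_ix_j)_{i<j})$, $x\in\mathbb B^n$ (Padberg 1989). For $2\le k\le n$, let $\mathcal G_k$ be the cone of quadratic functions having a posiform of degree at most $k$, and let

$$\mathbf Q_k=\{(x,y)\in\mathbb R^N\mid L_f(x,y)\ge0\text{ for all }f\in\mathcal G_k\}.$$

These polytopes decrease from the standard linearization $\mathbf Q_2$ to $\mathbf Q_n=\mathbf{BQ}$.

We shall use the standard dual description (Sherali and Adams 1990; Chan et al. 2016). A *level $k$ functional* is a linear functional $E$ on the functions of degree at most $k$ such that $E[1]=1$ and $E$ is nonnegative on all terms of degree at most $k$. Equivalently, it is a family of probability distributions $\lambda_S$ on $\mathbb B^S$, one for each set $S$ of at most $k$ variables, such that $\lambda_{S'}$ is the marginal of $\lambda_S$ whenever $S'\subseteq S$.

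By Farkas' lemma, a quadratic $f$ belongs to $\mathcal G_k$ exactly when $E[f]\ge0$ for all such $E$. Thus $\mathbf Q_k$ is the set of points $(E[x_i],E[x_ix_j])$, and $\mathcal G_k$ is the cone of all its valid inequalities. Since $\mathbf Q_k$ is a full-dimensional polytope, its facets correspond bijectively to the extremal rays of $\mathcal G_k$. We denote their number by $g(n,k)$.

An equation in at most $k$ variables *holds under $E$* if it has probability one in the corresponding $\lambda_S$. If several equations hold under $E$ and involve at most $k$ variables altogether, then their consequences hold under $E$ too.

**Lemma 1** *Let $E$ be a level $k$ functional, $k\ge3$. If $f$ depends on at most three variables and $f=0$ holds under $E$, then $E[f\psi]=0$ for every $\psi$ of degree at most $k-3$.*

*Proof.* We may assume that $\psi$ is a monomial. Then $f$ and $\psi$ involve a set $S$ of at most $k$ variables, and $f\psi$ vanishes with probability one under $\lambda_S$. □

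## The Posiform Hierarchy

### Extremal rays

The cone generated by the nonnegative quadratic functions of at most $k$ variables (Boros, Crama, and Hammer 1990) has $O(n^k)$ extremal rays for fixed $k$. It coincides with $\mathcal G_k$ for $k=2,3$ (Boros, Crama, and Hammer 1992). Boros and Lari (2014) showed that the two cones differ for $k=4,5$, and asked whether $\mathcal G_k$ can still be polynomially generated.

Known facets already give superpolynomially many rays. The following argument is essentially the contraction argument of Laurent (2001).

**Proposition 2** *For $4\le k\le n$ we have $g(n,k)\ge(n-3)!/2$.*

*Proof.* Let $\ell$ be the largest odd number below $n$. Reading the index $i+1$ cyclically in $[\ell]$, put

$$f=2\ell-x_n-\sum_{i=1}^{\ell}\big(x_i+(x_n\oplus x_i)+(x_i\oplus x_{i+1})\big).$$

Under the isomorphism between $\mathbf{BQ}$ and the cut polytope (De Simone 1990), $L_f\ge0$ is the bicycle odd wheel inequality, which defines a facet (Barahona and Mahjoub 1986).

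For $x_n=0$ we have $f=2\sum_i\bar x_i\bar x_{i+1}$. For $x_n=1$, the value $f+1$ counts the equal consecutive pairs in $x_1,\dots,x_\ell,x_1$. Fix $x_1$ and complement alternate entries, so that this becomes a sequence $x'_1,\dots,x'_{\ell+1}$ running from 0 to 1. Then $f=2\sum_i x'_i\bar x'_{i+1}$. Multiplying these expressions by the appropriate literals of $x_n$ and $x_1$ shows that $f\in\mathcal G_4$.

Hence $f$ is extremal in every $\mathcal G_k$ with $k\ge4$. The $(\ell-1)!/2$ cycles on $[\ell]$ give different rays. □

These rays are facets of $\mathbf{BQ}$. A $0/1$-polytope of dimension $N$ has $O(N!)$ facets (see Ziegler 2000), so such examples can never give more than $2^{O(n^2\log n)}$ rays. For fixed $k\ge8$ the true number is much larger.

**Theorem 3** *There is an absolute constant $\varepsilon>0$ such that, whenever $6\le k\le\varepsilon n$,*

$$\frac1{n^2}\Big(\frac{\varepsilon n}{k}\Big)^{k-3}\ \le\ \log g(n,k)\ \le\ \Big(\frac{6n}{k}\Big)^{k}.$$

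We derive Theorem 3 in the last section from a general result about the faces of $\mathbf Q_k$.

### Balanced systems

Consider variables $z_1,\dots,z_m$ with values in $[q]$. By an *event* we mean a condition $z_i\in A$ on a single variable. A *balanced system* consists of the following data.

- A list of forbidden pairs "$z_i=a$ and $z_j=b$", where $i=j$ is allowed. We let $\Omega\subseteq[q]^m$ be the set of assignments avoiding all of them.
- A list of $\gamma\ge1$ *balance conditions*. Each is given by two events $u,u'$ and maps $\varphi_1,\dots,\varphi_m:[q]\to[q]$. We write $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_m(z_m))$.
- A list of $\omega$ distinct *output events* $o_1,\dots,o_\omega$.

A probability distribution $\mu$ on $\Omega$ is *balanced* if every balance condition satisfies

$$\Pr_\mu[\varphi(z)=s\text{ and }u]=\Pr_\mu[\varphi(z)=s\text{ and }u']\qquad\text{for all }s\in[q]^m.\tag{1}$$

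The *polytope of the system* is

$$\Pi=\{(\Pr_\mu[o_1],\dots,\Pr_\mu[o_\omega])\mid\mu\text{ balanced}\}.$$

Thus $\Pi$ is defined by a linear program with up to $q^m$ unknowns, in which each balance condition stands for up to $q^m$ equations.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $k\ge6$, and consider a balanced system with at most $k-3$ variables. For every $n\ge Cq(\gamma k+\omega)$, its polytope is the projection of a face of $\mathbf Q_k$ onto $\omega$ coordinates. The empty face is allowed.*

Balanced systems include the linear programs described by circuits.

**Corollary 5** *Let $M$ be a $0,\pm1$ matrix whose rows and columns are indexed by all bit strings $i$ and $j$ of two given lengths. Let $B$ be a $0,1$ matrix with $\omega$ rows and the same columns. Suppose that a Boolean circuit of fan-in two with $s\ge3$ nodes, inputs included, computes from $(i,j)$, at distinct nodes, the bits "$M_{ij}=1$", "$M_{ij}=-1$" and $B_{1j},\dots,B_{\omega j}$. Then*

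$$\Big\{B\xi\ \Big|\ M\xi=0,\ \xi\ge0,\ \sum_j\xi_j=1\Big\}$$

*is a coordinate projection of a face of $\mathbf Q_{s+3}$ for some $n=O(s^2)$.*

*Proof.* Use one variable for each node, recording its value and the values of its predecessors. Then $q=8$ suffices, and forbidden pairs identify $\Omega$ with the set of inputs $(i,j)$.

For each bit of $i$, take a balance condition in which $u$ and $u'$ are the two values of that bit and $\varphi$ lists all the other input bits. Together these conditions say that $\mu(i,j)$ does not depend on $i$. Let $\xi$ be the distribution of $j$. One more condition, with $\varphi=i$ and the events $M_{ij}=1$ and $M_{ij}=-1$, says that $M\xi=0$. Take the events $B_{1j}=1,\dots,B_{\omega j}=1$ as outputs and apply Theorem 4. □

Representation theorems are known for three-way transportation polytopes (De Loera and Onn 2006) and for local marginal polytopes (Průša and Werner 2015). There the representing instance is at least as large as the represented program, while here it can be exponentially smaller. Lower bounds on the length or the coefficients of low degree proofs from systems of constraints appear in (Atserias, Lauria, and Nordström 2016; Raghavendra and Weitz 2017; Hakoniemi 2021; Göös et al. 2022). Those results concern individual certificates and do not count facets.

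## Representing Balanced Systems as Faces

In this section we prove Theorem 4. After adding variables with a single permitted value, we may assume that $m=k-3\ge3$.

For each balance condition we build a system of parity equations whose binary solutions all satisfy $u=u'$. Passing from $u$ to $u'$ through these equations takes all $k$ variables that a level $k$ functional can see at once. Of these, $m$ can also carry the coordinates of $\varphi(z)$, but no room is left for other information about $z$. The system therefore enforces (1) and nothing more.

Three ideas are borrowed. Gadgets that can be crossed only with all available pebbles were used for existential pebble games in (Kolaitis and Panttaja 2003; Berkholz 2013). Parity equations on a graph, with one violated vertex kept out of sight, are a standard source of lower bounds (Tseitin 1968; Grigoriev 2001). Protecting a computation against probes by random shares comes from (Ishai, Sahai, and Wagner 2003).

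### A graph that is hard to separate

Let $J$ be a large absolute constant, $D=9J$ and $H=Dm$. The graph $G$ has three parts.

- The *hub* is a cycle $h_1,\dots,h_H$ with closing edge $e^*=h_Hh_1$. Its vertices are divided into $D$ consecutive *rounds* of $m$ vertices.
- There are $m$ *rows*, each a path with $D$ vertices.
- For each $t\in[D]$, a perfect matching of *rungs* joins round $t$ to the $t$-th vertices of the rows.

The ends of the rows have degree two, and all other vertices have degree three. We write $\partial U$ for the set of edges leaving a vertex set $U$.

**Lemma 6** *If $J$ is a sufficiently large absolute constant, then for every $m\ge3$ the matchings can be chosen so that $|\partial U|\ge m+2$ whenever $U$ contains between $H/5$ and $4H/5$ hub vertices.*

*Proof.* Choose the matchings independently and uniformly. Fix a colouring of the hub by 0 and 1 in which each colour is used at least $H/5$ times. Let $\kappa\ge2$ be the number of hub edges with differently coloured ends.

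Row $i$ sees a sequence of $D$ colours through its rungs. Put $X_i=0$ if this sequence is constant. Put $X_i=2$ if there are $t_1<t_2<t_3<t_4$ such that the colours at $t_1,t_2$ differ and the colours at $t_3,t_4$ differ. Otherwise put $X_i=1$. The row and its rungs contain $X_i$ edge-disjoint paths between hub vertices of different colours. Hence every $U$ inducing this colouring has

$$|\partial U|\ge\kappa+\sum_iX_i .$$

Call the colouring *bad* if the right side is at most $m+1$. This requires $\kappa\le m+1$ and $\sum_i(1-X_i)\ge\kappa-1\ge\kappa/2$.

Let $\theta_t$ be the fraction of colour 1 in round $t$. We first consider the *independent model*, in which every row sees colour 1 in round $t$ with probability $\theta_t$, all choices being independent.

At least $J$ of the numbers $\theta_t$ are at most $0.9$, since their average is at most $0.8$. Let $\delta_1$ be the $(J-3)$-th smallest of the $\theta_t$. A row sees only colour 1 with probability at most $\delta_1^{J-3}$. Moreover, four rounds have $\theta_t\in[\delta_1,0.9]$, and the colours seen in two such rounds differ with probability at least $\delta_1/5$. Define $\delta_0$ in the same way for colour 0, and let $\delta=\max(\delta_0,\delta_1)\le0.9$. Then

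$$\Pr[X_i=0]\le2\delta^{J-3},\qquad\Pr[X_i=2]\ge\delta^2/25.$$

If $\delta=0$, the colouring is bad with probability zero. Otherwise let $\Lambda=1/(200\delta^{J-5})$, which is at least 2 for large $J$. The mean of $\Lambda^{1-X_i}$ is at most

$$1+\Lambda\Pr[X_i=0]-\tfrac12\Pr[X_i=2]\le1-\delta^2/100.$$

We apply Markov's inequality and the estimate $\exp(-x)\le(2\kappa/x)^{2\kappa}$ for $x>0$. In the independent model, the colouring is bad with probability at most

$$\Lambda^{-\kappa/2}\exp(-m\delta^2/100)\le\Big(200^{5/2}\,(0.9)^{(J-13)/2}\,(\kappa/m)^2\Big)^{\kappa}.$$

The actual model is obtained by conditioning on exactly $\theta_tm$ rows seeing colour 1 in round $t$, for every $t$. For a monochromatic round this is automatic. For any other round it has probability at least $1/(m+1)$, because $\theta_tm$ is a mode of the binomial distribution. There are at most $\min(\kappa,D)$ such rounds. Conditioning therefore multiplies our bound by at most

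$$(2m)^{\min(\kappa,D)}\le(2H/\kappa)^\kappa.$$

This inequality is immediate for $\kappa\le D$. For $D<\kappa\le m+1$ it holds because $(2H/\kappa)^\kappa$ increases on $[D,m+1]$.

There are at most $2\binom H\kappa\le(6H/\kappa)^\kappa$ colourings with a given $\kappa$. The expected number of bad colourings is thus at most

$$\sum_{\kappa\ge2}\Big(12D^2\cdot200^{5/2}\,(0.9)^{(J-13)/2}\Big)^\kappa,$$

which is less than 1 for large $J$. □

Fix such a graph. Mark all hub vertices, or all but one, so that the number $H'$ of marked vertices is odd.

**Lemma 7** *After deleting at most $k=m+3$ edges from $G$, some component contains more than half of the marked vertices.*

We call it the *large component*.

*Proof.* Suppose not. Make each component containing a marked vertex into a class, and add the remaining components to arbitrary classes. Every class has fewer than $H'/2$ marked vertices, so there are at least three classes. While there are at least four, merge the two with the fewest marked vertices. Since $H'$ is odd, the merged class still has fewer than $H'/2$.

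We end with three classes $U_1,U_2,U_3$, in nonincreasing order of the number of marked vertices. Each contains at most $4H/5$ hub vertices. Both $U_1$ and $U_2$ contain more than $H'/4\ge H/5$ of them, so Lemma 6 applies to these two classes.

The class $U_3$ splits the hub, so $\partial U_3$ contains at least two hub edges. Suppose $|\partial U_3|=2$. Then no rung or row edge is cut, so $U_3$ contains a whole row and a hub vertex from every round. The other hub vertices form a single arc containing no complete round. This arc has fewer than $2m\le H/5$ vertices, a contradiction.

The number of deleted edges is therefore at least $\frac12\big(2(m+2)+3\big)>m+3$. □

### The face

We now introduce binary variables and *penalties*. Each penalty is a nonnegative quadratic function of at most four variables.

**Event variables.** For each $i\in[m]$, take the following subsets of $[q]$: the set $[q]$ itself, the singletons, the fibres of all the maps $\varphi_i$, and the sets defining those events of the system that concern $z_i$. Close this family under deletion of the largest element. For every member $A$ introduce a variable $x_{i,A}$, which stands for the event $z_i\in A$. The penalties are

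$$x_{i,\emptyset},\qquad1-x_{i,[q]},\qquad\big(x_{i,A}-x_{i,A\setminus\{a\}}-x_{i,\{a\}}\big)^2\quad(|A|\ge2,\ a=\max A).$$

We also add $x_{i,\{a\}}x_{j,\{b\}}$ for every forbidden pair, and whenever $i=j$ and $a\ne b$.

Each balance condition $(u,u',\varphi)$ gets its own copy of $G$ and the following three kinds of variables. These form its *gadget*. Event variables belong to no gadget.

**Edge variables.** Every edge other than $e^*$ has a variable, denoted like the edge. The edge $e^*$ is read as the event variable of $u$ at $h_1$, and as that of $u'$ at $h_H$. At a vertex of degree two with edges $e_1,e_2$, we add the penalty $(e_1-e_2)^2$.

**Private variables.** At a vertex of degree three with edges $e_1,e_2,e_3$, we introduce variables $\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2,\beta_3$ and encode the five equations

$$e_i\oplus\alpha_i\oplus\beta_i=0\ \ (i=1,2,3),\qquad\alpha_1\oplus\alpha_2\oplus\alpha_3=0,\qquad\beta_1\oplus\beta_2\oplus\beta_3=0.\tag{2}$$

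Each equation $a\oplus b\oplus c=0$ receives a new variable $w$ and the penalty $(a+b+c-2w)^2$. This penalty vanishes exactly when the equation is satisfied and $w=a\vee b\vee c$. These eleven new variables are *private* to the vertex.

**Carriers.** For every edge $e$ of row $i$, every nonempty fibre $A$ of $\varphi_i$ and every $\sigma\in\mathbb B$, we introduce a variable $p=p_{e,A,\sigma}$. Let $X=x_{i,A}$, and let $Y$ be the literal $[e=\sigma]$. We add the penalty $XY-2Xp-2Yp+3p$ of Rosenberg (1975), which vanishes exactly when

$$p_{e,A,\sigma}=x_{i,A}\,[e=\sigma].\tag{3}$$

Since the fibres of a map partition $[q]$, there are $O(q(\gamma k+\omega))$ event variables. Each gadget has $O(qk)$ variables. If $n$ exceeds the total, the remaining variables are unused.

Let $\pi$ be the sum of all penalties. Then $\pi\in\mathcal G_4$, so

$$F=\{(x,y)\in\mathbf Q_k\mid L_\pi(x,y)=0\}$$

is a face of $\mathbf Q_k$. The next two lemmas show that its projection onto the variables of the output events is $\Pi$.

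### From the face to a distribution

**Lemma 8** *If $E$ is a level $k$ functional with $E[\pi]=0$, then there is a balanced distribution $\mu$ such that $E[x_{i,A}]=\Pr_\mu[z_i\in A]$ for every event variable.*

*Proof.* Every penalty vanishes with probability one under $E$. Define

$$\mu(z)=E\Big[\prod_{i=1}^mx_{i,\{z_i\}}\Big]\ge0.$$

This is zero outside $\Omega$. For $\deg\psi\le m$, Lemma 1 and induction on $|A|$ give

$$E[x_{i,A}\psi]=\sum_{a\in A}E[x_{i,\{a\}}\psi],\qquad E[x_{i,[q]}\psi]=E[\psi].$$

Expanding one factor at a time, we see that $\mu$ is a probability distribution and that

$$E\Big[x_{j,B}\prod_{i=1}^mx_{i,A_i}\Big]=\Pr_\mu[z_j\in B,\ z\in A_1\times\dots\times A_m]\tag{4}$$

for all event variables. Taking every $A_i=[q]$ gives the required values of $E[x_{j,B}]$. It remains to prove (1) for a given gadget.

*Parity.* We claim that at every vertex the incident edges have even sum under $E$. This is clear at degree two. At degree three, consider the lists

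$$(e_1,e_2,e_3),\quad(\alpha_1,\beta_1,e_2,e_3),\quad(\alpha_1,\beta_1,\alpha_2,\beta_2,e_3),\quad(\alpha_3,\beta_1,\beta_2,e_3),\quad(\alpha_3,\beta_3,e_3).$$

Two consecutive lists differ by one equation of (2) and have at most $3\le k-3$ common members. By Lemma 1, the product of $\chi$ over a list has the same value under $E$ for all five lists. For the last list this value is 1, which proves the claim.

*Moving along a row.* Fix $s$ and let $A_i=\varphi_i^{-1}(s_i)$. We may assume that these sets are nonempty. For an edge $e$ of row $i$, abbreviate $p_{e,A_i,\sigma}$ to $p_{e,\sigma}$ and put $P_e=p_{e,0}-p_{e,1}$. Extend the row at both ends by a fictitious edge of constant value 0. For these edges put $p_{e,0}=x_{i,A_i}$ and $p_{e,1}=0$, in agreement with (3).

Let $e,e'$ be consecutive edges of the extended row, and let $r$ be the rung between them. For $\sigma,\tau\in\mathbb B$, the equation

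$$[r=\tau]\,(p_{e,\sigma}-p_{e',\sigma\oplus\tau})=0\tag{5}$$

follows from $e'=e\oplus r$ and two instances of (3). These involve at most six variables altogether, so (5) holds under $E$. Equation (5) itself involves at most three variables. Apply Lemma 1 to it, multiply by $(-1)^{\sigma+\tau}$, and sum over $\sigma$ and $\tau$. We obtain

$$E[\chi(r)P_e\,\psi]=E[P_{e'}\psi]\qquad\text{whenever }\deg\psi\le m.\tag{6}$$

*Moving along the hub.* Let $\eta_j$ be the edge $h_jh_{j+1}$ for $0<j<H$, and put $\eta_0=u$ and $\eta_H=u'$. Let $r_j$ be the rung at $h_j$. Let $e(i,j)$ be the edge of the extended row $i$ that separates the vertices attached to $h_1,\dots,h_j$ from the later ones. Put

$$\Phi_j=\chi(\eta_j)\prod_{i=1}^mP_{e(i,j)}.$$

Then

$$E[\Phi_{j-1}]=E\Big[\chi(\eta_j)\chi(r_j)\prod_iP_{e(i,j-1)}\Big]=E[\Phi_j].$$

The first equality uses Lemma 1 and the parity at $h_j$. The second uses (6) for the row attached to $h_j$. In both cases the multiplier has degree at most $m$.

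Hence $E[\Phi_0]=E[\Phi_H]$. Since $\Phi_0=\chi(u)\prod_ix_{i,A_i}$ and $\Phi_H=\chi(u')\prod_ix_{i,A_i}$, equation (4) turns this into (1). □

### From a distribution to the face

**Lemma 9** *For every balanced distribution $\mu$ there is a level $k$ functional $E$ such that $E[\pi]=0$ and $E[x_{i,A}]=\Pr_\mu[z_i\in A]$ for every event variable.*

*Proof.* We construct the distributions $\lambda_S$ as marginals of distributions on $\mathbb B^n$ that may violate the parity at one vertex of each gadget.

*Step 1: distributions with a defect.* For a hub vertex $v$ and values $u,u'\in\mathbb B$, let $Z_v(u,u')$ be the set of assignments to the edge variables of $G$ with even sum at every vertex other than $v$. It is nonempty because $G-e^*$ is connected. Summing over all vertices shows that the parity at $v$ equals $u\oplus u'$. Consequently:

- If $u=u'$, then $Z_v(u,u')$ does not depend on $v$.
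- If $u\ne u'$, then complementing the edge variables along a path from $v$ to $v'$ maps $Z_v(u,u')$ bijectively onto $Z_{v'}(u,u')$ when the path avoids $e^*$, and onto $Z_{v'}(u',u)$ when it uses $e^*$.

Let $\mathbf v$ specify one hub vertex $v$ in every gadget. Define a distribution $\mathcal D_{\mathbf v}$ as follows. Draw $z$ from $\mu$, give the event variables their intended values, and set the unused variables to zero. Then treat the gadgets independently. In each of them, draw the edge variables uniformly from $Z_v(u,u')$ and define the carriers by (3). At each vertex of degree three, independently draw $(\alpha_1,\alpha_2,\alpha_3)$ uniformly among the triples of even sum, put $\beta_i=e_i\oplus\alpha_i$, and let each $w$ be the disjunction of the three variables of its equation.

Under $\mathcal D_{\mathbf v}$, a penalty can be nonzero only if it involves a private variable of a vertex in $\mathbf v$.

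Consider a vertex at which $e_1\oplus e_2\oplus e_3=0$. Given the edge values, each of the triples $\alpha$ and $\beta$ is uniform among the triples of even sum. So the conditional distribution of a single private variable depends on at most one edge. For the variable $w$ of the equation $e_i\oplus\alpha_i\oplus\beta_i=0$ it depends only on $e_i$, which we call its *home edge*. For the other private variables it depends on no edge, and we take $e_1$ as their home edge.

*Step 2: charging variables to edges.* Let $S$ be a set of at most $k$ variables, and fix a gadget. Define a set $\widehat S$ of edges of its graph by including:

- $e^*$, if $S$ contains a variable outside this gadget;
- every edge whose variable, or one of whose carriers, is in $S$;
- at a vertex with exactly one private variable in $S$, the home edge of that variable;
- at a vertex with exactly two private variables in $S$, two incident edges that include both home edges, chosen by a fixed rule;
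- at a vertex with at least three private variables in $S$, all three incident edges.

Then $|\widehat S|\le|S|\le k$, and $S'\subseteq S$ implies $\widehat{S'}\subseteq\widehat S$.

Let $K(S)$ be the set of hub vertices that lie in the large component of $G-\widehat S$ and have no private variable in $S$. It is nonempty by Lemma 7, since $H'/2>k$. Also, $S'\subseteq S$ implies $K(S)\subseteq K(S')$. Call $\mathbf v$ *admissible for $S$* if in every gadget its vertex belongs to the corresponding set $K(S)$.

*Step 3: all admissible choices give the same marginal on $S$.* It suffices to change the vertex in one gadget, from $v\in K(S)$ to $v'\in K(S)$. Choose a path from $v$ to $v'$ in $G-\widehat S$.

For either choice, the parity is even at every vertex that has a private variable in $S$. At such a vertex two edges determine the third. Now condition on $z$ and on all edge variables of the gadget. By Step 1 and (3), the distribution of the variables of $S$ in this gadget depends only on $\varphi(z)$ and the values on $\widehat S$, where the value on $e^*$ means the pair $(u,u')$. The dependence is the same for $v$ and $v'$.

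Suppose first that $e^*\in\widehat S$. Then the path avoids $e^*$. For every fixed $z$, Step 1 shows that the values on $\widehat S$ have the same distribution for $v$ and $v'$. The gadgets are independent given $z$, so the marginal on $S$ is unchanged.

Suppose next that $e^*\notin\widehat S$. Then $S$ lies entirely in this gadget, and it suffices to compare the joint distributions of $\varphi(z)$ and the values on $\widehat S$. By Step 1, replacing $v$ by $v'$ at most interchanges the conditional distributions of these values in the cases $(u,u')=(1,0)$ and $(u,u')=(0,1)$. But (1) gives

$$\Pr_\mu[\varphi(z)=s,\ (u,u')=(1,0)]=\Pr_\mu[\varphi(z)=s,\ (u,u')=(0,1)]$$

for every $s$. So the joint distribution is again unchanged.

*Step 4: the functional.* Let $\lambda_S$ be the common marginal found in Step 3. If $S'\subseteq S$, every choice admissible for $S$ is admissible for $S'$. Hence the $\lambda_S$ are consistent and define a level $k$ functional $E$. It has the required values on the event variables.

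Finally, let $S$ be the set of variables of a penalty, and let $\mathbf v$ be admissible for $S$. No vertex of $\mathbf v$ has a private variable in $S$, so the penalty vanishes under $\mathcal D_{\mathbf v}$. Thus $E[\pi]=0$. □

Lemmas 8 and 9 prove Theorem 4.

## Counting the Extremal Rays

We apply Theorem 4 to a linear program in which every step doubles the number of extremal rays. This is a rational variant of the construction of polygons by repeated reflections (Ben-Tal and Nemirovski 2001; Kaibel and Pashkovich 2011).

Consider nonnegative unknowns $a_t,b_t,c_t,b'_t,c'_t,d_t,d'_t$ for $0\le t\le T$, subject to

$$\begin{gathered}
a_0=b_0,\qquad b_0=c_0,\\
b'_t=b_t,\qquad c'_t=c_t,\qquad d_t+d'_t=a_t+b_t+b'_t\qquad(0\le t\le T),\\
a_{t+1}=c'_t+d_t,\qquad b_{t+1}=b'_t+c'_t,\qquad c_{t+1}=c'_t+d'_t\qquad(0\le t<T).
\end{gathered}\tag{7}$$

**Lemma 10** *The vectors $(a_T,b_T,c_T)$ arising from nonnegative solutions of (7) form a cone with $2^T$ extremal rays.*

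*Proof.* Given $(a_t,b_t,c_t)=(a,b,c)$, the next triple ranges over the segment with endpoints

$$(a+2b+c,\ b+c,\ c)\qquad\text{and}\qquad(c,\ b+c,\ a+2b+c).$$

Put $\nu(i,j)=(i^2,ij,j^2)$. These two linear maps send $\nu(i,j)$ to $\nu(i+j,j)$ and $\nu(j,i+j)$. The possible triples at each step form a convex cone. By induction, the final cone is generated by the vectors $\nu(i,j)$, where $(i,j)$ is obtained from $(1,1)$ by $T$ applications of the maps $(i,j)\mapsto(i+j,j)$ and $(i,j)\mapsto(j,i+j)$.

On pairs of positive integers these maps are injective, have disjoint images, and preserve coprimality. We therefore get $2^T$ pairs with distinct ratios. The linear form $j^2a-2ijb+i^2c$ takes the value $(ji'-ij')^2$ at $\nu(i',j')$. It vanishes at $\nu(i,j)$ and is positive at every other generator, so all the generators are extremal. □

*Proof of Theorem 3.* The level $k$ functionals form a polytope defined by $2^k\binom nk\le(6n/k)^k$ inequalities, one for each term of degree exactly $k$. Distinct facets of $\mathbf Q_k$ have distinct faces of this polytope as preimages, and a face is determined by its tight inequalities. This gives the upper bound.

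For the lower bound, let $m=k-3$, let $\rho\ge2$ be an integer, and put $T=\rho^m-1$. An unknown of (7) is specified by one of seven labels and an index $t$ with $m$ digits in base $\rho$. Encode it by $z_1,\dots,z_m$, where $z_j$ records:

- the label;
- the $j$-th digit of $t$, counted from the least significant;
- whether all lower digits are $0$, and whether all lower digits are $\rho-1$.

The alphabet has size $q=28\rho$. The valid encodings are characterized by a restriction on $z_1$ and restrictions on the pairs $z_j,z_{j+1}$, so they form a set $\Omega$ of the permitted kind. The variable $z_j$ determines the $j$-th digit of $t+1$ modulo $\rho^m$. The variable $z_m$ determines whether $t=0$ and whether $t=T$.

Regard the values of the unknowns as a measure on $\Omega$. Each of the eight types of equations in (7) is then one balance condition, with $u$ and $u'$ selecting the labels on its left and right sides.

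- In the first line, $\varphi$ is constant and both events also require $t=0$.
- In the second line, $\varphi$ lists the digits of $t$.
- In the third line, $\varphi$ lists the digits of $t$ for the labels $a,b,c$, and those of $t+1$ for the other labels. The event $u$ also requires $t>0$, and $u'$ also requires $t<T$.

All these events concern only $z_m$. So do the three outputs, which select $a_T$, $b_T$ and $c_T$.

The polytope of this system generates the cone of Lemma 10, so it has at least $2^T$ vertices. By Theorem 4 there is an absolute constant $C'$ such that $\mathbf Q_k$ has at least $2^T$ vertices whenever $n\ge C'\rho k$. Every vertex is the intersection of $N$ facets, so $g(n,k)^N\ge2^T$. Hence

$$\log g(n,k)\ge\frac{\rho^m-1}{N}\ge\frac{\rho^m}{n^2}.$$

Take $\varepsilon=1/(2C')$ and $\rho=\lfloor n/(C'k)\rfloor$. For $k\le\varepsilon n$ we have $\rho\ge2$ and $\rho\ge\varepsilon n/k$, which completes the proof. □

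The count also forces some individual rays to be complicated.

**Corollary 11** *Let $6\le k\le\varepsilon n$ and $\Gamma=n^{-2}(\varepsilon n/k)^{k-3}$.*

*(a) Some extremal ray of $\mathcal G_k$, written with coprime integer coefficients, has a coefficient of absolute value $\Delta$ with $\log(2\Delta+1)\ge\Gamma/n^2$.*

*(b) For some extremal ray of $\mathcal G_k$, every posiform of degree at most $k$ has at least $\Gamma/(k\log(2n+1))$ terms.*

*Proof.* There are at most $(2\Delta+1)^{N+1}$ quadratic functions with integer coefficients bounded by $\Delta$, and $N+1\le n^2$. This gives (a).

Suppose two extremal functions $f,f'$ have posiforms of degree at most $k$ with the same set of terms. Then $f-\theta f'\in\mathcal G_k$ for small $\theta>0$, so $f$ and $f'$ are proportional. There are at most $(2n+1)^{k\ell}$ nonempty sets of at most $\ell$ such terms. This gives (b). □

Together with the known cases $k=2,3,n$, we obtain the following picture.

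| Level | Number of extremal rays of $\mathcal G_k$ |
|---|---|
| $k=2,3$ | $g=\Theta(n^k)$ |
| $k=4,5$ | $\Omega(n\log n)\le\log g\le O(n^k)$ |
| fixed $k\ge6$ | $\Omega(n^{k-5})\le\log g\le O(n^k)$ |
| $6\le k\le\varepsilon n$ | $\log\log g=k\log(n/k)+O(k+\log n)$ |
| $k=\lfloor\varepsilon n/2\rfloor$ | $\log\log g=\Theta(n)$ |
| $k=n$ | $\log g=O(n^2\log n)$ |

The number of facets thus becomes doubly exponential along the hierarchy before falling back to that of $\mathbf{BQ}$. Our constant $\varepsilon$ is very small, and the argument does not show where in the range $\varepsilon n<k<n$ the fall occurs.
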